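# A Determinant Proof of the Dynamic Homophily Formula, and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Ito, Koutra and Wiens (2025) relate dynamic homophily to the performance of linear graph convolutional networks (GCNs). Their main theorem says that $l$ layers separate the expected representations of the two future classes by $2\mu(h^++h^--1)^l$. This cannot be proved at its stated strength, because it fails on a cycle with four nodes. We show in a few lines that, on every graph, the separation is $2\mu$ times the determinant of a $2\times2$ random walk matrix. The published formula then reduces to multiplicativity of the determinant, and we obtain it in exactly the cases where it is true. The proof needs neither an induction over layers nor Gaussian features. We also bound the error of the formula on arbitrary graphs and correct the accompanying statements about the AUROC.

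## 1 INTRODUCTION

Mean aggregation helps a node classifier when the neighbors of a node carry information about its label. On static graphs, this has been made quantitative for one layer (Ma et al., 2022) and for several (Wu et al., 2023). On a dynamic graph, the features describe the present while the label to be predicted lies in the future. Ito, Koutra and Wiens (2025), henceforth IKW, therefore compare the future label of a node with the current labels of its neighbors. Their Theorem 3.2 expresses class separation at every depth through the resulting *dynamic homophily* levels. We regard it as their main theorem, since it motivates the measure and underlies their AUROC bound.

However, that theorem is false under its stated assumptions once there are two or more layers. We therefore do not prove it as printed. We prove an identity that holds under those assumptions alone, together with a necessary and sufficient condition for it to reduce to the printed formula. The idea is to treat all $l$ layers at once as a random walk, recording only the class where the walk starts and the class where it ends. Our contributions are as follows.

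- **A Short Proof.** The separation is $2\mu\det T_l$, where $T_l$ is the $l$-step class transition matrix. The published formula is the result of replacing $T_l$ by $T_1^l$.
- **The Range of Validity.** We give counterexamples, an error bound valid on every graph, and a checkable sufficient condition that is also necessary on a natural class of graphs.
- **Consequences for the AUROC.** We show that the upper bound in IKW's Theorem 3.4 fails even for one layer. We replace it with an exact formula and a lower bound.

## 2 PRELIMINARIES

This section fixes notation, recalls linear GCNs and dynamic homophily, and states the claim under study.

### 2.1 Notation

We fix a timestep $t$ and omit it from the notation. The snapshot at time $t$ is a finite simple undirected graph with node set $V$, adjacency matrix $\mathbf A$ and degrees $d(i)$. The set $\hat{\mathcal N}(i)$ consists of $i$ and its neighbors.

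The current labels are $y=y_t$ and the future labels are $z=y_{t+1}$, both in $\{+1,-1\}^V$. The future classes are $V^b=\{i:z(i)=b\}$, of sizes $n_b$, for $b\in\{+,-\}$. For $f\in\mathbb R^V$, let

$$\Delta(f)=\frac1{n_+}\sum_{i\in V^+}f(i)-\frac1{n_-}\sum_{i\in V^-}f(i).$$

The map $\Delta$ is linear and vanishes on constant vectors.

### 2.2 Linear GCNs and Dynamic Homophily

Let $P(i,j)=1/(d(i)+1)$ for $j\in\hat{\mathcal N}(i)$, and let $P(i,j)=0$ otherwise. An $l$-layer linear GCN sends the feature vector $x\in\mathbb R^V$ to $P^lx$.

The dynamic homophily level of class $b$, computed as in IKW's Appendix D.4, is

$$h^b=\frac1{n_b}\sum_{i\in V^b}\frac{|\{j\in\hat{\mathcal N}(i):y(j)=b\}|}{d(i)+1}.$$

We write $\lambda=h^++h^--1$. One could instead average over edges. All our counterexamples are regular graphs, on which the two conventions agree.

### 2.3 Problem Setting: Separation of the Future Classes

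The expected separation after $l\ge1$ layers is $D_l=\mathbb E\,\Delta(P^lx)$. For features $x(i)\sim N(\mu y(i),\sigma^2)$, IKW's Theorem 3.2 asserts that

$$D_l=2\mu\,(h^++h^--1)^l, \tag{1}$$

with no restriction on the graph, the label dynamics or the distribution of homophily over nodes. We call (1) the *power law*.

## 3 THEORETICAL ANALYSIS

We begin with the one definition that the proof needs. We then state the main theorem, examine when the power law holds, and turn to the AUROC.

### 3.1 Setup

**Assumptions.** The graph and both label vectors are arbitrary and fixed, both future classes are nonempty, and $\mathbb E\,x(i)=\mu y(i)$. Nothing else about the features is used before Section 3.3.

The matrix $P$ is the transition matrix of a random walk $W_0,W_1,\dots$ on $V$. Start this walk at a uniformly random node of $V^b$ and define

$$T_l(b,c)=\mathbb P\big(y(W_l)=c\big)=\frac1{n_b}\sum_{i\in V^b}\ \sum_{j:\,y(j)=c}P^l(i,j).$$

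Each row of the $2\times2$ matrix $T_l$ sums to one. With rows and columns ordered $+,-$, the definition of $h^\pm$ reads

$$T_1=\begin{pmatrix}h^+&1-h^+\\1-h^-&h^-\end{pmatrix}.$$

This is IKW's dynamic compatibility matrix. When $z=y$, the matrix $T_l$ is the $l$-step interaction probability of Chen et al. (2022).

### 3.2 Main Results

**Theorem 1.** *For every graph, all labels and every $l\ge1$,*

$$D_l=2\mu\det T_l. \tag{2}$$

*The power law (1) holds whenever $T_l=T_1^l$, and so it always holds for $l=1$. For $\mu\neq0$, it holds at depth $l$ if and only if $\det T_l=\det(T_1^l)$.*

The proof is in Appendix A.1. The equality $T_l=T_1^l$ holds, for example, when the labels $z(W_0),y(W_1),y(W_2),\dots$ form a time-homogeneous Markov chain.

IKW's induction (their Appendix B.2) uses a condition of this kind without stating it, in two places. It first equates $D_{l+1}$ with $\lambda$ times the layer-$l$ separation of the *current* classes. It then applies the inductive hypothesis, which concerns the *future* classes. Example 1 below breaks the second step, and Example 2 breaks the first.

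**Example 1 (the sign can be wrong).** On the 4-cycle, take $y=(+,+,-,-)$ and $z=-y$. Then $Py=y/3$ and $h^+=h^-=1/3$. Hence $D_l=-2\mu\,3^{-l}$, whereas (1) gives $2\mu(-1/3)^l$. For $\mu\ne0$, these have opposite signs at every even depth.

**Example 2 (no formula in $h^\pm$ can work).** On the 8-cycle, take $z=y$. Both of the following labelings have $h^+=h^-=2/3$.

| $y$ | $3Py$ | $9P^2y$ | $D_2$ |
|---|---|---|---|
| $(+,+,-,-,+,+,-,-)$ | $y$ | $y$ | $2\mu/9$ |
| $(+,+,+,-,+,-,-,-)$ | $(1,3,1,1,-1,-1,-3,-1)$ | $(3,5,5,1,-1,-5,-5,-3)$ | $2\mu/3$ |

Thus $D_2$ is not a function of $\mu,h^+,h^-$, even on a fixed graph with balanced classes and unchanging labels.

The next result controls the error using only one-hop information. Let $s(i)$ be the fraction of $\hat{\mathcal N}(i)$ whose current label equals $y(i)$. This is the local *static* homophily of node $i$.

**Theorem 2.** *Choose any $q^+,q^-\in[0,1]$, and put $\kappa=q^++q^--1$ and $\varepsilon=\max_i|s(i)-q^{y(i)}|$. For every $l\ge1$,*

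$$\big|D_l-2\mu\lambda\kappa^{l-1}\big|\le4|\mu|\,\varepsilon\sum_{k=0}^{l-2}|\kappa|^k. \tag{3}$$

The proof is in Appendix A.2. Two choices of $q^\pm$ are of interest.

Taking $q^\pm=h^\pm$ gives the power law on every graph, up to an error of at most $4|\mu|\varepsilon(l-1)$. In particular, (1) is exact at all depths if $s(i)=h^{y(i)}$ for every node $i$.

If $s$ is constant on each current class, taking $q^\pm$ to be these constants gives

$$D_l=2\mu\,(h^++h^--1)\,(q^++q^--1)^{l-1} \tag{4}$$

for arbitrary future labels. Dynamic homophily then enters once, and static homophily sets the rate of oversmoothing.

Our third result shows that the sufficient condition $s(i)=h^{y(i)}$ cannot in general be relaxed.

**Theorem 3.** *Let $\mu\ne0$.*

*(a) If $\mathbf A+I$ is invertible, $\lambda\neq0$ and (1) holds for all $l\ge1$, then $z=y$.*

*(b) If the graph is regular, $z=y$ and (1) holds for $l=2$, then $s(i)=h^{y(i)}$ for every $i$.*

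The proof is in Appendix A.3. Consider a regular graph with $\mathbf A+I$ invertible and $\mu\lambda\ne0$. By Theorems 2 and 3, the power law holds at all depths exactly when no label changes and local homophily is constant on each class. When labels do change, (2) or (3) should be used in its place.

### 3.3 Consequences for the AUROC

Now let the features $x(i)\sim N(\mu y(i),\sigma^2)$ be independent, with $\sigma>0$. The empirical AUROC $A_l$ is the fraction of pairs $(i,j)\in V^+\times V^-$ with $(P^lx)(i)>(P^lx)(j)$, where ties count one half. Write $\Phi$ for the standard normal distribution function. IKW's Theorem 3.4 asserts that

$$\mathbb EA_l\le\Phi\!\left(\frac{2\mu\lambda^l}{v^+(l)+v^-(l)}\right),\qquad \mathbb P\big(|A_l-\mathbb EA_l|\ge\eta\big)\le e^{-2n_+n_-\eta^2/(n_++n_-)}, \tag{5}$$

where $v^b(0)=\sigma^2$ and $v^b(l)=(h^b)^2v^b(l-1)+(1-h^b)^2v^{-b}(l-1)$. Both inequalities can fail even when the power law is exact.

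**Example 3.** Take two disjoint cliques of size $m\ge2$, with $z=y=+1$ on the first and $z=y=-1$ on the second. Then $h^\pm=1$ and $v^\pm(l)=\sigma^2$. For $l\ge1$, each representation equals the mean feature of its clique. So $A_l\in\{0,1\}$ almost surely, and

$$\mathbb EA_l=\Phi\big(\mu\sqrt{2m}/\sigma\big).$$

For $\mu=\sigma=1$, this exceeds the claimed bound $\Phi(1)$. It also exceeds $\Phi(\sqrt2)$, the value obtained by putting a square root on the denominator in (5).

For $\mu=1$ and $\sigma=\sqrt{2m}$, we have $|A_l-\mathbb EA_l|\ge1-\Phi(1)>0.15$ almost surely. The claimed tail bound at $\eta=0.15$ is $e^{-m\eta^2}$, which tends to zero as $m$ grows.

The following statements do hold on every graph. Let $p_i$ be row $i$ of $P^l$, and let $d_{\min}$ be the minimum degree.

**Theorem 4.** *For every $l\ge1$,*

$$\mathbb EA_l=\frac1{n_+n_-}\sum_{i\in V^+}\sum_{j\in V^-}\Phi\!\left(\frac{\mu\langle p_i-p_j,y\rangle}{\sigma\|p_i-p_j\|_2}\right), \tag{6}$$

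*where a term with $p_i=p_j$ is read as $1/2$. If $D_l>0$, then*

$$\mathbb EA_l\ge\frac{(\det T_l)^2}{1+\sigma^2/\big(2\mu^2(d_{\min}+1)\big)}. \tag{7}$$

The proof is in Appendix A.4. At one layer, the numerator in (7) is $(h^++h^--1)^2$. For $\mu>0$, dynamic homophily near one therefore guarantees an expected AUROC near one once the degrees are large compared with $\sigma^2/\mu^2$. Appendix B describes an idealized model in which IKW's variances $v^\pm(l)$ are exact.

## 4 DISCUSSION AND CONCLUSION

The separation produced by a linear GCN is a $2\times2$ determinant. This replaces IKW's two class-wise base computations and their induction with one calculation, and it exposes the hypothesis missing from their statement. We know of no other proof or correction of that statement.

Our argument draws on earlier work in the static setting, the closest being that of Chen et al. (2022). They define the static version of $T_l$ and remark that it is generally not a power of the one-step matrix. They also prove that a symmetrized two-step self-interaction probability is at least the square of the one-step probability. Theorem 3(b) is essentially the equality case of that inequality.

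Wu et al. (2023) derive the static power law for the contextual stochastic block model by replacing the propagation matrix with its population version, and they bound the error with high probability. Theorem 2 is a deterministic counterpart that allows labels to change. Evtushenko and Kleinberg (2021) show how variation in local homophily affects second-order homophily, which is the effect behind Example 2. Rubin et al. (2025) bound the signal sensitivity of message passing by higher-order homophily.

The tools are classical. The condition $\varepsilon=0$ says that the walk is lumpable with respect to the current classes (Kemeny and Snell, 1960). The determinant of a two-state chain is its familiar second eigenvalue, and (7) is an instance of the second moment method.

Our corrections do not bear on IKW's experiments. The one-layer identity that motivates dynamic homophily holds without restriction, and (7) connects it rigorously to the AUROC. For deeper networks, the corresponding exact measure of separation is $\det T_l$.

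## References

Z. Chen, T. Ma and Y. Wang (2022). When does a spectral graph neural network fail in node classification? arXiv:2202.07902.

A. Evtushenko and J. Kleinberg (2021). The paradox of second-order homophily in networks. arXiv:2107.07751.

M. Ito, D. Koutra and J. Wiens (2025). Understanding GNNs and homophily in dynamic node classification. *AISTATS*, PMLR 258:2764–2772. arXiv:2504.20421.

J. G. Kemeny and J. L. Snell (1960). *Finite Markov Chains*. Van Nostrand.

Y. Ma, X. Liu, N. Shah and J. Tang (2022). Is homophily a necessity for graph neural networks? *ICLR*. arXiv:2106.06134.

J. Rubin, S. Loomba and N. S. Jones (2025). Limits of message passing for node classification: How class-bottlenecks restrict signal-to-noise ratio. arXiv:2508.17822.

X. Wu, Z. Chen, W. Wang and A. Jadbabaie (2023). A non-asymptotic analysis of oversmoothing in graph neural networks. *ICLR*. arXiv:2212.10701.

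## A PROOFS OF MAIN RESULTS

### A.1 Separation after $l$ Layers

**Proof of Theorem 1.** We have $\mathbb E\,P^lx=\mu P^ly$. By the definition of $T_l$, the average of $P^ly$ over $V^b$ is $T_l(b,+)-T_l(b,-)=2T_l(b,+)-1$. A matrix with rows $(a,1-a)$ and $(a',1-a')$ has determinant $a-a'$. Therefore

$$D_l=2\mu\big(T_l(+,+)-T_l(-,+)\big)=2\mu\det T_l.$$

Since $\det(T_1^l)=(\det T_1)^l=(h^++h^--1)^l$, the remaining claims follow. ∎

### A.2 Error of the Power Law

**Proof of Theorem 2.** For both $c=+1$ and $c=-1$, we have $c(2q^c-1)=\kappa c+q^+-q^-$. Since $(Py)(i)=y(i)(2s(i)-1)$, it follows that

$$Py=\kappa y+(q^+-q^-)\mathbf 1+r,\qquad\text{where }\|r\|_\infty\le2\varepsilon.$$

Apply $f\mapsto\mu\Delta(P^kf)$ to both sides. The constant term vanishes because $P\mathbf 1=\mathbf 1$. Averaging does not increase the maximum norm, so

$$|D_{k+1}-\kappa D_k|=|\mu\,\Delta(P^kr)|\le4|\mu|\varepsilon.$$

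Now (3) follows from $D_1=2\mu\lambda$ and the telescoping sum

$$D_l-\kappa^{l-1}D_1=\sum_{k=1}^{l-1}\kappa^{l-1-k}(D_{k+1}-\kappa D_k).\qquad∎$$

The constant 4 cannot be lowered. Take two isolated nodes with opposite labels, $z=-y$ and $q^\pm=h^\pm=0$. Then $\varepsilon=1$, $\lambda=\kappa=-1$ and $D_2=-2\mu$, so (3) is an equality at $l=2$.

### A.3 Necessity of the Hypotheses

**Proof of Theorem 3.** (a) Put $g=Py-\lambda y$. For every $k\ge1$, the power law gives

$$\mu\Delta(P^kg)=D_{k+1}-\lambda D_k=0.$$

The matrix $P$ is a rescaling of the rows of $\mathbf A+I$, so it is invertible. By the Cayley–Hamilton theorem, $I$ is then a linear combination of $P,\dots,P^{|V|}$. Hence $\Delta(g)=0$.

Theorem 1 gives $\Delta(Py)=2\lambda$, so $2\lambda=\lambda\Delta(y)$ and $\Delta(y)=2$. As $y$ takes values in $\{+1,-1\}$, this forces $y=+1$ on $V^+$ and $y=-1$ on $V^-$.

(b) Let $n=|V|$, and let $u$ be $y$ minus its mean. Then $u=2n_-/n$ on $V^+$ and $u=-2n_+/n$ on $V^-$. It follows that $\Delta(f)=2\langle u,f\rangle/\|u\|_2^2$ for every $f$, and therefore

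$$D_l=2\mu\,\frac{\langle u,P^lu\rangle}{\|u\|_2^2},\qquad\lambda=\frac{\langle u,Pu\rangle}{\|u\|_2^2}.$$

On a regular graph $P$ is symmetric, so $\langle u,P^2u\rangle=\|Pu\|_2^2$. Expanding the square gives

$$D_2-2\mu\lambda^2=2\mu\,\frac{\|Pu-\lambda u\|_2^2}{\|u\|_2^2}.$$

If (1) holds at $l=2$, then $Pu=\lambda u$, so $Py$ is constant on each class. The same is then true of $s(i)=\big(1+y(i)(Py)(i)\big)/2$. Since $z=y$, the average of $s$ over class $b$ is $h^b$, which identifies the constants. ∎

### A.4 Expected AUROC after $l$ Layers

**Proof of Theorem 4.** For fixed $i$ and $j$, the difference $Z_{ij}=\langle p_i-p_j,x\rangle$ of their representations is Gaussian, with mean $\mu\langle p_i-p_j,y\rangle$ and variance $\sigma^2\|p_i-p_j\|_2^2$. It vanishes identically if $p_i=p_j$. Averaging $\mathbb P(Z_{ij}>0)+\frac12\mathbb P(Z_{ij}=0)$ over $V^+\times V^-$ gives (6).

Each $p_i$ is a convex combination of rows of $P$. It is therefore a probability vector with $\|p_i\|_2^2\le1/(d_{\min}+1)$. Using $\langle p_i,p_j\rangle\ge0$ and $|\langle p_i-p_j,y\rangle|\le2$, we obtain

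$$\mathbb EZ_{ij}^2\le4\mu^2+\frac{2\sigma^2}{d_{\min}+1}.$$

Let $Z=Z_{ij}$ for a uniformly random pair $(i,j)\in V^+\times V^-$, chosen independently of $x$. Then $0<D_l=\mathbb EZ\le\mathbb E[Z\,\mathbf 1_{Z>0}]$. By the Cauchy–Schwarz inequality,

$$D_l^2\le\mathbb E[Z^2]\;\mathbb P(Z>0)\le\Big(4\mu^2+\frac{2\sigma^2}{d_{\min}+1}\Big)\,\mathbb EA_l.$$

Substituting (2) gives (7). ∎

## B ADDITIONAL THEORY: THE MEAN-FIELD RECURSION

IKW's variance calculation (their Appendix B.4) replaces each neighborhood by one representative of each class. If these representatives are taken to be independent, the result is a well-defined model for any $h^\pm\in[0,1]$. It is not in general the law of a GCN on the given graph.

Let $X_0^b\sim N(b\mu,\sigma^2)$. For $l\ge1$, let $X_l^b=h^bX'+(1-h^b)X''$, where $X'$ and $X''$ are independent copies of $X_{l-1}^b$ and $X_{l-1}^{-b}$. Take $X_l^+$ and $X_l^-$ to be independent.

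**Proposition 5.** *In this model, for all $h^\pm\in[0,1]$ and all $l\ge1$,*

$$\mathbb EX_l^+-\mathbb EX_l^-=2\mu\lambda^l,\qquad\mathbb P(X_l^+>X_l^-)=\Phi\!\left(\frac{2\mu\lambda^l}{\sqrt{v^+(l)+v^-(l)}}\right).$$

**Proof.** Each step multiplies the vector of means by $T_1$, so after $l$ steps it equals $\mu T_1^l(1,-1)^\top$. As in Appendix A.1, its two entries differ by $2\mu\det(T_1^l)=2\mu\lambda^l$.

By independence, each $X_l^b$ is Gaussian, and the variances satisfy the recursion that defines $v^b(l)$. Hence $X_l^+-X_l^-\sim N\big(2\mu\lambda^l,\ v^+(l)+v^-(l)\big)$, which gives the second identity. ∎

Thus the power law holds for all homophily levels in the mean-field model. The first expression in (5) is also exact there, once a square root is placed on its denominator.
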